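\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\hb}{h_{\mathrm{b}}}
\newcommand{\unif}{\mathrm{unif}}

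\begin{document}

\title{Strong Converse Theorems for Wiretap Channels with Passive Feedback and for Key Agreement with Nearly Independent Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy capacity of a wiretap channel with feedback is not known in general. We prove that it is nevertheless a sharp threshold. Consider any discrete memoryless wiretap channel, degraded or not, whose sender causally observes an arbitrary channel output and whose receiver does not transmit. The largest rate achievable with error probability $\eps$ and variational leakage $\delta$ is the same for all $\eps+\delta<1$, and above this rate $1-\eps-\delta$ is at most exponentially small. The independence of $(\eps,\delta)$ extends to broadcast channels with any number of confidential messages, to time-varying finite-state channels satisfying a positivity condition, and to Gaussian channels with memory that have bounded gains, uniformly well-conditioned noise and an almost sure power constraint. A two-state example shows that indecomposability cannot replace the positivity condition. For two terminals that both transmit and have unlimited public discussion, we prove the strong converse for secret key agreement over every finite memoryless source and two-way channel, provided that their local random seeds may have mutual information $o(n)$. With exactly independent seeds, the exponential strong converse holds if and only if this allowance does not raise the capacity. Whether it ever does is left open.
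\end{abstract}

\section{Introduction}
A sender who wants to keep a message from an eavesdropper often learns something about what was received, for instance through acknowledgements or an overheard copy of the receiver's signal. Such feedback does not increase the capacity of a memoryless channel. It can increase the \emph{secrecy} capacity of a wiretap channel \cite{Wyner,CK}, because the sender may use it to encrypt later symbols. Ahlswede and Cai \cite{AC} studied noiseless feedback, and Bassi, Piantanida and Shamai \cite{BPS} studied arbitrary feedback signals. To our knowledge, no single-letter capacity formula is known for general channels in either model.

In this paper, we ask whether the secrecy capacity with feedback grows when we tolerate an error probability $\eps$ and a leakage $\delta$ that do not vanish. If it does not grow for any $\eps+\delta<1$, the \emph{strong converse} holds. The special case $\delta=0$ is the \emph{partial strong converse} of Tan and Bloch \cite{TB}. We prove the strong converse for large classes of channels in which only the sender transmits, without identifying their capacities. We then determine what the same method gives when both legitimate terminals are active.

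\subsection{Related Work}
Tan and Bloch \cite{TB} proved the partial strong converse for degraded discrete memoryless and Gaussian wiretap channels, and for certain symmetric non-stationary ones. They asked about three extensions: broadcast channels with confidential messages, channels with Markov memory, and the full range $\eps+\delta<1$.

For discrete memoryless wiretap channels without feedback, the last question is settled. Wei and Ulukus \cite{WU} and Graves and Wong \cite{GW} removed degradedness for $\delta=0$, and Tyagi and Watanabe \cite{TW20} treated all $\eps+\delta<1$. Recent work proves the strong converse for the private capacity of quantum channels, again without feedback \cite{BT,CHT}.

Less is known about models with feedback or interaction. Hayashi, Tyagi and Watanabe \cite{HTW} showed that $\max I(X;Y|Z)$ is a strong converse bound under public feedback. This settles degraded channels. Strong converses for secret key agreement appear in \cite{TN,TW15}. They cover cases such as an eavesdropper without side information, where a single-letter bound is tight. For networks without secrecy constraints, Kosut and Kliewer \cite{KK} proved a causal blowing-up lemma. They deduced that the exponential strong converse is equivalent to the uselessness of a zero-rate link between two added nodes that are connected to all others.

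\subsection{Summary of Our Approach}
We convert a code that works with small probability into one that works with high probability. There are three steps.

First, as in \cite{TW20}, we condition on an event on which the message is decoded correctly and is hidden from the eavesdropper. The conditioned law is reliable and nearly secret, but it is not the law of any code on the given channel.

Second, the sender \emph{emulates} the conditioned law. It keeps a virtual copy of the feedback sequence, alters this copy slightly as it goes along, and chooses its inputs from the copy. For memoryless channels, this alteration is the causal coupling of \cite{Marton,KK}. The sender cannot alter what the receivers see. However, their outputs are concentrated \emph{given the sender's entire view}, and this makes them close to outputs of the conditioned law. For channels with memory, we must also show that one alteration does not set off an unending series of others.

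Third, an information spectrum argument with random binning, in the manner of \cite{YAG}, removes the remaining $o(n)$ nats of uncertainty and leakage.

With two active terminals, neither knows enough to compute the alterations. We let them do so jointly by a standard device of secure computation \cite{Beaver,vanDam}. It reveals nothing else to the eavesdropper, and it consumes one bit of mutual information for each bit computed, however complicated the computation is.

\subsection{Main Contributions}
Our main result is the exponential strong converse for all discrete memoryless wiretap channels with passive feedback (Theorem~\ref{thm:dm}). It allows any number of receivers and confidential messages. Theorems~\ref{thm:fs} and~\ref{thm:g} treat finite-state channels under condition \eqref{eq:pos} and Gaussian channels under condition \eqref{eq:gcond}. For these classes, the three questions of \cite{TB} are thus answered together and in the presence of feedback. Proposition~\ref{prop:ex} gives a two-state channel for which the partial strong converse holds and the full one fails.

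Theorem~\ref{thm:key} concerns interactive key agreement over finite memoryless channels with arbitrary eavesdropper information. It proves the strong converse when the seeds of the terminals may have mutual information $o(n)$. For independent seeds it gives a necessary and sufficient condition, which we do not verify in general.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:concl} lists the remaining questions. All proofs are in Section~\ref{sec:proofs}.

\section{System Model and Definitions}\label{sec:model}
\subsection{Basic Notations}
Logarithms are natural, and $[i:j]:=\{i,\ldots,j\}$. We write $\hb$ for binary entropy, $h$ for differential entropy, $\unif$ for a uniform law, and $\bbV(P,Q):=\sup_{\calA}|P(\calA)-Q(\calA)|$ for variational distance. Entropies under laws $\tP$ and $\hat P$ are denoted by $\tH$ and $\hat H$. The Hamming distance $\dH$ is not normalized. The least value of $\bbE\,\dH$ over couplings of $P$ and $Q$ is denoted by $\bbW(P,Q)$, and it is a metric.

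\subsection{System Model}
There are one sender and $J$ receivers. At time $t\in[1:n]$, the sender transmits $X_t$, receiver $j$ observes $Y_{jt}$, and the sender observes a feedback symbol $U_t$. Put $\bY_t:=(Y_{1t},\ldots,Y_{Jt})$. The channel specifies the law of $(U_t,\bY_t)$ given $(X^t,U^{t-1},\bY^{t-1})$. The feedback is called \emph{passive} because it is produced by the channel and the receivers have no inputs.

The message $M=(M_1,\ldots,M_K)$ is uniform on $\prod_k[1:N_k]$. For $\calT\subset[1:K]$, put $M_\calT:=(M_k)_{k\in\calT}$ and $N_\calT:=\prod_{k\in\calT}N_k$. Each receiver $j$ comes with two disjoint sets $\calD_j,\calE_j\subset[1:K]$. It must decode $M_{\calD_j}$ and stay ignorant of $M_{\calE_j}$. These sets and the numbers $J,K$ do not depend on $n$.

The \emph{wiretap case} has one message, a receiver $Y=Y_1$ who decodes it, and an eavesdropper $Z=Y_2$ from whom it is hidden. Noiseless feedback is the choice $U_t=Y_t$.

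\begin{definition}
An \emph{encoder} chooses $X_t$ as a function of $M$, $U^{t-1}$ and private randomness. An \emph{$(n,\bN,\eps,\delta)$-code}, where $\bN=(N_1,\ldots,N_K)$, consists of an encoder and decoding functions $\varphi_j$ such that
\begin{equation}
\Pr\big(\varphi_j(Y_j^n)\ne M_{\calD_j}\text{ for some }j\big)\le\eps,\qquad
\sum_{j}\bbV\big(P_{M_{\calE_j}Y_j^n},\,\unif\times P_{Y_j^n}\big)\le\delta .
\end{equation}
\end{definition}

\begin{definition}
The region $\calC_{\eps,\delta}$ consists of the rate vectors $(R_1,\ldots,R_K)$ for which there are $(n,\bN,\eps_n,\delta_n)$-codes for all large $n$ with
\begin{equation}\label{eq:ach}
\tfrac1n\log N_k\to R_k\ \text{ for all }k,\qquad \limsup\eps_n\le\eps,\qquad \limsup\delta_n\le\delta .
\end{equation}
The \emph{optimistic} region $\overline\calC_{\eps,\delta}$ requires this only along an infinite set of blocklengths. In the wiretap case, $C_{\eps,\delta}:=\sup\calC_{\eps,\delta}$, and $C:=C_{0,0}$ is the secrecy capacity.
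\end{definition}

From now on, a sequence of codes may be indexed by any infinite set of blocklengths.

\begin{definition}\label{def:usc}
A channel satisfies the \emph{uniform strong converse} if the following holds. For every sequence of $(n,\bN,\eps_n,\delta_n)$-codes with $1-\eps_n-\delta_n\ge e^{-o(n)}$, there are $(n,\bN',\eps'_n,\delta'_n)$-codes at the same blocklengths with
\begin{equation}\label{eq:usc}
\eps'_n\to0,\qquad\delta'_n\to0,\qquad \log N'_k=\log N_k-o(n)\ \text{ for all }k .
\end{equation}
\end{definition}

The uniform strong converse immediately gives
\begin{equation}\label{eq:cons}
\calC_{\eps,\delta}=\calC_{0,0}\quad\text{and}\quad\overline\calC_{\eps,\delta}=\overline\calC_{0,0}\qquad\text{whenever }\eps+\delta<1 .
\end{equation}
It also gives an exponential bound. If the rates of a sequence of codes converge to a point outside $\overline\calC_{0,0}$, then $1-\eps_n-\delta_n\le e^{-cn}$ for some $c>0$ and all large $n$. Otherwise, Definition~\ref{def:usc} would apply to a subsequence. For a time-varying channel, $\calC_{0,0}$ and $\overline\calC_{0,0}$ may differ, so unlike \cite{TB} we treat their equality as a separate matter.

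\section{Main Results}\label{sec:results}
We first give a sufficient condition for the uniform strong converse and then verify it for three channel models. The last subsection turns to interactive protocols.

\subsection{A Criterion for General Channels}
\begin{definition}\label{def:emu}
A channel has the \emph{emulation property} if the following holds. Take any sequence of codes, let $P$ be the law of all the variables, and let $\calG_n$ be events determined by $(M,\bY^n)$ with $P(\calG_n)\ge e^{-o(n)}$. Put $\tP:=P(\cdot|\calG_n)$. Then there are encoders which, when run on $M\sim\tP_M$, produce laws $\hat P$ with
\begin{equation}\label{eq:emu}
\hat H(M_\calT|Y_j^n)=\tH(M_\calT|Y_j^n)+o(n)\qquad\text{for all $j$ and $\calT$}.
\end{equation}
\end{definition}

\begin{theorem}[General Criterion]\label{thm:gen}
A channel with the emulation property satisfies the uniform strong converse.
\end{theorem}
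The proof is in Section~\ref{pf:gen}.

\subsection{Strong Converse Theorems for Specific Channel Models}
\subsubsection{Discrete Memoryless Channels}
Here all alphabets are fixed and finite, and use $t$ of the channel follows a kernel $W_t(u,\mathbf y|x)$. The channel is \emph{stationary} if $W_t$ does not depend on $t$.

\begin{theorem}[Discrete Memoryless Channels]\label{thm:dm}
Every discrete memoryless channel with passive feedback satisfies the uniform strong converse. If the channel is stationary, the following also hold.
\begin{enumerate}
\item $\overline\calC_{0,0}=\calC_{0,0}$.
\item In the wiretap case, let $\eps+\delta<1$, $L:=\log\frac{2}{1-\eps-\delta}$ and $\theta:=\sqrt{L/n}$. If $\theta\le1/2$, every $(n,N,\eps,\delta)$-code satisfies
\begin{equation}\label{eq:finite}
\log N\le nC+2L+2n\hb(\theta)+n\theta\log(|\calY||\calZ|).
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{pf:dm}. For fixed $\eps+\delta<1$, the right-hand side of \eqref{eq:finite} is $nC+O(\sqrt n\log n)$, with a constant that does not depend on the feedback. The range $\eps+\delta<1$ cannot be enlarged. Already for degraded channels, the capacity jumps to that of the main channel on the line $\eps+\delta=1$ \cite{HTW}.

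\subsubsection{Finite-State Channels}
Now the channel has a hidden state in a fixed finite set. The initial state $S_0$ has a given law $\mu$, and use $t$ follows $W_t(s_t,u_t,\mathbf y_t|s_{t-1},x_t)$. Let $T_t(s',u|s,x)$ be the marginal kernel of the next state and the feedback. We assume that, for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:pos}
T_t(s',u|s,x)\ge\alpha\,T_t(s',u|\bar s,x)\qquad\text{for all }t,s,\bar s,s',u,x .
\end{equation}

\begin{theorem}[Finite-State Channels]\label{thm:fs}
Every finite-state channel with finite alphabets and passive feedback that obeys \eqref{eq:pos} satisfies the uniform strong converse.
\end{theorem}
The proof is in Section~\ref{pf:fs}. Condition \eqref{eq:pos} restricts the receivers' outputs only to the extent that they are fed back. It holds for additive Markov noise with a positive transition matrix and noiseless feedback. It also holds for Gilbert--Elliott channels with output feedback and parameters in $(0,1)$, and for i.i.d.\ states revealed causally to the sender through $U_t=S_t$.

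It is not enough that the state itself forgets its past. Let $S_0,S_1,\ldots$ be i.i.d.\ uniform bits, so that the channel below is indecomposable. Let the input be a pair of bits $X_t=(X'_t,X''_t)$, and let
\begin{equation}\label{eq:ex}
U_t=S_t\oplus S_{t-1},\qquad Y_t=X'_t,\qquad
Z_t=\begin{cases}\text{erasure},&X''_t=S_{t-1},\\ X'_t,&\text{otherwise}.\end{cases}
\end{equation}

\begin{proposition}\label{prop:ex}
For the wiretap channel \eqref{eq:ex}, $C_{\eps,0}=\frac12\log2$ for every $\eps<1$, whereas $C_{0,1/2}=\log2$.
\end{proposition}
The proof is in Section~\ref{pf:ex}. The sender knows the state sequence up to one bit that it never learns. A similar mechanism underlies Kaijser's example of a non-ergodic filter \cite{Kaijser}.

\subsubsection{Gaussian Channels}
Let the symbols be real vectors of fixed dimensions, and let
\begin{equation}
U^n=\mathsf H_0X^n+\Xi_0,\qquad Y_j^n=\mathsf H_jX^n+\Xi_j,\quad j\in[1:J].
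\end{equation}
The matrices $\mathsf H_j$ are block lower triangular. The noise $\Xi=(\Xi_0,\ldots,\Xi_J)$ is a centered Gaussian vector, independent of the message and the private randomness. Encoders must satisfy $\|X^n\|^2\le n\Gamma$ almost surely, where $\Gamma$ is fixed. We assume that, for some $\kappa$ that does not depend on $n$,
\begin{equation}\label{eq:gcond}
\|\mathsf H_j\|_{\mathrm{op}}\le\kappa\ \text{ for all }j,\qquad \kappa^{-1}\mathsf I\preceq\mathrm{Cov}(\Xi)\preceq\kappa\,\mathsf I .
\end{equation}

\begin{theorem}[Gaussian Channels]\label{thm:g}
Under the almost sure power constraint, every Gaussian channel that obeys \eqref{eq:gcond} satisfies the uniform strong converse.
\end{theorem}
The proof is in Section~\ref{pf:g}. The model allows multiple antennas, intersymbol interference, colored noise and noisy feedback. The case without feedback is obtained by making $\Xi_0$ independent of the other noises. Noiseless feedback of a real output is excluded by \eqref{eq:gcond}.

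\subsection{Interactive Secret Key Agreement}
Two terminals use a stationary memoryless channel $W(y_1,y_2,z|x_1,x_2)$ with finite alphabets $n$ times. Terminal $i$ supplies $x_i$ and observes $y_i$. Before and after each use, they may exchange any finite number of finite-valued public messages. Terminal $i$ holds a finite-valued \emph{seed} $\Omega_i$, and the pair of seeds is independent of the channel noise. Each action of a terminal is a function of its seed, its past outputs and the past public messages.

In the end, the terminals output keys $M$ and $\hat M$ in $[1:N]$. The eavesdropper sees $Z^n$ and the transcript $F$. We require
\begin{equation}
\Pr(M\ne\hat M)\le\eps,\qquad \bbV(P_{MFZ^n},\,\unif\times P_{FZ^n})\le\delta .
\end{equation}
Taking both inputs constant gives the source model of \cite{Maurer,AhC}, and taking one constant gives the channel model.

A protocol is \emph{standard} if its seeds are independent. A sequence of protocols is \emph{assisted} if $I(\Omega_1;\Omega_2)=o(n)$. Let $C^{\mathrm{key}}_{\eps,\delta}$ and $C^{+}_{\eps,\delta}$ be the suprema of the rates achievable, in the sense of \eqref{eq:ach}, by standard and by assisted protocols. Let $C^*$ be the supremum of the limiting rates of sequences of standard protocols with $1-\eps_n-\delta_n\ge e^{-o(n)}$. Thus the exponential strong converse for standard protocols is the statement $C^*=C^{\mathrm{key}}_{0,0}$.

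\begin{theorem}[Interactive Key Agreement]\label{thm:key}
For every such $W$ and all $\eps+\delta<1$,
\begin{equation}
C^+_{\eps,\delta}=C^+_{0,0}=C^* .
\end{equation}
In particular, assisted key agreement satisfies the strong converse. Standard key agreement satisfies the exponential strong converse if and only if $C^+_{0,0}=C^{\mathrm{key}}_{0,0}$.
\end{theorem}
The proof is in Section~\ref{pf:key}. Nearly independent sources play a related role for noiseless networks in the work of Langberg and Effros \cite{LE}. In contrast to \cite{KK}, no party with access to the data of both terminals is added to the model.

\section{Conclusion and Future Work}\label{sec:concl}
When only the sender transmits, it can reproduce the effect of any event of subexponential probability on the channels studied here. This yields strong converses even where the capacity is unknown.

Three questions remain. First, we do not know whether $C^+_{0,0}=C^{\mathrm{key}}_{0,0}$ for every $W$, so the strong converse for general key agreement with independent seeds is still open. Second, our argument does not cover several independent senders, because conditioning makes their inputs dependent. Third, we do not know whether the term $O(\sqrt n\log n)$ in \eqref{eq:finite} can always be reduced to $O(\sqrt n)$.

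\section{Proofs}\label{sec:proofs}
We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Marton \cite{Marton}.} Let $Q$ be the law of a Markov chain of length $m$, not necessarily homogeneous, on a finite alphabet. Suppose that any two rows of each transition kernel are within variational distance $1-a$. Then $\bbW(P,Q)\le a^{-1}\sqrt{mD(P\|Q)/2}$ for all $P$. Product laws have $a=1$.
\item[(F2)] \emph{Talagrand \cite{Talagrand}.} If $Q$ is Gaussian with covariance at most $\kappa\mathsf I$, every $P$ has a coupling with $Q$ whose mean squared Euclidean distance is at most $2\kappa D(P\|Q)$.
\item[(F3)] \emph{Polyanskiy and Wu \cite[Prop.~2]{PW}.} Let $p$ be the density of the sum of a random vector $B$ and an independent $\mathcal N(0,\sigma^2\mathsf I)$ vector. Then $\|\nabla\log p(y)\|\le(3\|y\|+4\bbE\|B\|)/\sigma^2$.
\item[(F4)] \emph{Csisz\'ar \cite{Csiszar}.} On a stationary discrete memoryless wiretap channel, for any input law, every nonnegative rate below $I(X;Y)-I(X;Z)$ is achievable with vanishing error probability and vanishing $I(M;Z^n)$. By Pinsker's inequality, the variational leakage then vanishes too.
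\end{enumerate}
We also use the following consequence of maximal coupling and Fano's inequality. If $M$ takes $N$ values and $\bbV(P_{MO},\unif\times P_O)\le\delta$, then
\begin{equation}\label{eq:tv}
\log N-H(M|O)\le\delta\log N+\log2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{pf:gen}
Define the \emph{defect} of a law of $(M,\bY^n)$ as the largest of the numbers
\begin{equation}
\log N_{[1:K]}-H(M),\qquad H(M_{\calD_j}|Y_j^n),\qquad \log N_{\calE_j}-H(M_{\calE_j}|Y_j^n),\qquad j\in[1:J].
\end{equation}

\begin{lemma}[Conditioning]\label{lem:cond}
Let $P$ be the law of an $(n,\bN,\eps,\delta)$-code with $\tau:=1-\eps-\delta>0$, and let $L:=\log(2/\tau)$. There is an event $\calG$, determined by $(M,\bY^n)$, on which all decoders are correct and such that $P(\calG)\ge e^{-L}$ and $\tP:=P(\cdot|\calG)$ has defect at most $2L$.
\end{lemma}
\begin{proof}
Let $\calB_j:=\{P(M_{\calE_j}|Y_j^n)>e^L/N_{\calE_j}\}$. Its probability under $\unif\times P_{Y_j^n}$ is at most $e^{-L}P(\calB_j)$. Hence $(1-\tau/2)\sum_jP(\calB_j)\le\delta$. Since $\delta\le1-\tau$, this gives $\sum_jP(\calB_j)\le\delta+\tau/2$.

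Let $\calG$ be the event that all decoders are correct and no $\calB_j$ occurs. Then $P(\calG)\ge\tau/2$, so $\tP\le e^LP$. It follows that $\log N_{[1:K]}-\tH(M)\le L$, and clearly $\tH(M_{\calD_j}|Y_j^n)=0$. Moreover, $\tP_{M_{\calE_j}Y_j^n}\le e^{2L}\,\unif\times P_{Y_j^n}$. Therefore
\begin{equation*}
\log N_{\calE_j}-\tH(M_{\calE_j}|Y_j^n)\le D\big(\tP_{M_{\calE_j}Y_j^n}\,\big\|\,\unif\times P_{Y_j^n}\big)\le2L .\qedhere
\end{equation*}
\end{proof}

The next lemma is a version of the leftover hash lemma for several sources (cf.\ \cite{YAG}).

\begin{lemma}[Hashing]\label{lem:hash}
Let $\calA\subset[1:K]$, and let $O$ be a random variable with $\log N_\calA-H(M_\calA|O)\le\Delta$. For $\gamma>0$, put $N'_k:=\max\{1,\lfloor N_ke^{-2\gamma}\rfloor\}$. Let $g_k:[1:N_k]\to[1:N'_k]$ be independent uniformly random functions, and put $G_k:=g_k(M_k)$. Then
\begin{equation}
\bbE_g\,\bbV(P_{G_\calA O},\,\unif\times P_O)\le2^K\Big(\frac{\Delta+1}{\gamma}+e^{-\gamma/2}\Big).
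\end{equation}
\end{lemma}
\begin{proof}
The hypothesis passes to every subset $\calT$ of $\calA$, since $H(M_\calA|O)\le H(M_\calT|O)+\log N_{\calA\setminus\calT}$. We may thus discard the indices with $N'_k=1$ and assume that $N'_k\le N_ke^{-2\gamma}$ for $k\in\calA$.

For nonempty $\calT\subset\calA$, let $\xi_\calT:=\log(N_\calT P(M_\calT|O))$. Then $\bbE\xi_\calT\le\Delta$ and $\Pr(\xi_\calT<-a)\le e^{-a}$ for $a>0$. So the positive part of $\xi_\calT$ has mean at most $\Delta+1$. By Markov's inequality, the event that some $\xi_\calT$ exceeds $\gamma$ has probability at most $2^K(\Delta+1)/\gamma$. It contributes at most this amount to the variational distance.

Fix $O=o$. Let $p$ be the restriction of $P(m_\calA|o)$ to the complement of that event, and let $q$ be the image of $p$ under the hash functions. The mean of $q(a)$ does not depend on $a$. Two tuples that agree exactly on $\calT$ are both mapped to $a$ with probability $N'_\calT/(N'_\calA)^2$, and they are mapped independently if $\calT$ is empty. Hence
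\begin{equation}
\mathrm{Var}\,q(a)\le\sum_{\calT\ne\emptyset}\frac{N'_\calT}{(N'_\calA)^2}\sum_{m_\calA}p(m_\calA)P(m_\calT|o)\le\frac{2^Ke^{-\gamma}}{(N'_\calA)^2}.
\end{equation}
Thus $\sum_a\bbE|q(a)-\bbE q(a)|\le2^{K/2}e^{-\gamma/2}$. Averaging over $o$ completes the proof.
\end{proof}

\begin{lemma}[Upgrading]\label{lem:up}
Suppose that a sequence of encoders, run on messages with arbitrary laws, produces laws of defect $o(n)$. Then there are codes at the same blocklengths that satisfy \eqref{eq:usc}.
\end{lemma}
\begin{proof}
Let $\Delta=o(n)$ bound the defect, with $\Delta\ge1$. Put $\beta:=\sqrt{n\Delta}$ and $\gamma:=\sqrt{n\beta}$, so that $\Delta=o(\beta)$, $\beta=o(\gamma)$ and $\gamma=o(n)$.

Receiver $j$ lists the values of $M_{\calD_j}$ whose posterior probability is at least $e^{-\beta}$. The list has at most $e^\beta$ entries. By Markov's inequality, it misses the true value with probability at most $\Delta/\beta$. Assign the values of each $M_k$ independently and uniformly to $\lceil e^{2\beta}\rceil$ bins, and let $B$ be the tuple of bin indices of $M$. A wrong entry of the list matches $B$ with probability at most $e^{-2\beta}$. We may therefore fix an assignment for which every receiver recovers $M_{\calD_j}$ from $(Y_j^n,B)$ with error probability $o(1)$.

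Conditioning on $B$ lowers entropies by $O(\beta)=o(\gamma)$. Apply Lemma~\ref{lem:hash} with $(\calA,O)=([1:K],B)$ and with $(\calA,O)=(\calE_j,(Y_j^n,B))$ for each $j$. We obtain fixed functions $g_k$ for which all $J+1$ variational distances are $o(1)$. By averaging, there is a value $b$ such that these distances and the error probabilities are all $o(1)$ conditionally on $B=b$.

Given a new message $a\in\prod_k[1:N'_k]$, the sender draws $M$ from its conditional law given $G=a$ and $B=b$, and runs the given encoder. If this condition has probability zero, it uses any value of $M$ that has positive probability. Each receiver decodes with $B=b$ and applies the $g_k$. Since $G$ and $B$ are functions of $M$, the law of this code is within $\bbV(P_{G|B=b},\unif)=o(1)$ of the original law conditioned on $B=b$. Its error probability and leakage are thus $o(1)$. Finally, $0\le\log N_k-\log N'_k\le2\gamma+\log2$.
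\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For codes with $1-\eps_n-\delta_n\ge e^{-o(n)}$, Lemma~\ref{lem:cond} gives events of probability at least $e^{-o(n)}$ whose conditional laws have defect $o(n)$. By the emulation property, actual encoders produce laws of defect $o(n)$. Now apply Lemma~\ref{lem:up}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dm}}\label{pf:dm}
\begin{proof}
Let $P$ be the law of a code, and let $\tP$ be any law with $D(\tP\|P)\le L$. This covers $\tP=P(\cdot|\calG)$ with $P(\calG)\ge e^{-L}$. Write $V_t:=(M,X^t,U^t)$. Let $\pi_t$ and $\tilde\pi_t$ be the conditional laws of $U_t$ given $(V_{t-1},X_t)$ under $P$ and $\tP$. Then $\pi_t(u)=W_t(u|X_t)$.

For \emph{any} encoder, the joint law is a product of channel factors and factors that involve only the sender's variables. Therefore, given all of the sender's variables, $\bY^n$ has the product law
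\begin{equation}
\Lambda(\mathbf y^n|X^n,U^n):=\prod_{t=1}^nW_t(\mathbf y_t|X_t,U_t).
\end{equation}
The chain rule gives $L_1+L_2\le L$, where
\begin{equation}\label{eq:chain}
L_1:=\sum_t\bbE_{\tP}D(\tilde\pi_t\|\pi_t),\qquad
L_2:=\bbE_{\tP}D\big(\tP_{\bY^n|V_n}\,\big\|\,\Lambda(\cdot|X^n,U^n)\big).
\end{equation}

\emph{The emulating encoder.} Let $M\sim\tP_M$. The sender maintains a virtual view $\tV_t:=(M,X^t,\tU^t)$. At time $t$, it proceeds as follows.
\begin{enumerate}
\item It draws $X_t$ from $\tP_{X_t|V_{t-1}}(\cdot|\tV_{t-1})$ and transmits it.
\item It observes $U_t$. It then draws $\tU_t$ from the conditional law, given $U_t$, of a maximal coupling of $W_t(\cdot|X_t)$ and $\tilde\pi_t(\cdot|\tV_{t-1},X_t)$.
\end{enumerate}
This encoder is causal. By induction, $\tV_t$ has law $\tP_{V_t}$. The inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:u}
\bbE\,\dH(U^n,\tU^n)=\sum_t\bbE_{\tP}\bbV(\tilde\pi_t,\pi_t)\le\sqrt{nL_1/2}.
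\end{equation}

\emph{The outputs.} The factors of the two product laws agree wherever $U_t=\tU_t$, so
\begin{equation}
\bbW\big(\Lambda(\cdot|X^n,U^n),\Lambda(\cdot|X^n,\tU^n)\big)\le\dH(U^n,\tU^n).
\end{equation}
By (F1) and Jensen's inequality,
\begin{equation}
\bbE\,\bbW\big(\Lambda(\cdot|X^n,\tU^n),\tP_{\bY^n|V_n}(\cdot|\tV_n)\big)\le\sqrt{nL_2/2}.
\end{equation}
Use the triangle inequality for each value of the sender's variables. It lets us adjoin to the real run a sequence $\tilde\bY^n$ such that $(\tV_n,\tilde\bY^n)\sim\tP$ and
\begin{equation}\label{eq:y}
\bbE\,\dH(\bY^n,\tilde\bY^n)\le\sqrt{nL_1/2}+\sqrt{nL_2/2}\le n\theta,\qquad\theta=\sqrt{L/n}.
\end{equation}
This sequence is used only in the analysis. Suppose that $\theta\le1/2$. By Fano's inequality for each letter and concavity, both $H(Y_j^n|\tilde Y_j^n)$ and $H(\tilde Y_j^n|Y_j^n)$ are at most $n\hb(\theta)+n\theta\log|\calY_j|$. Hence
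\begin{equation}\label{eq:cont}
\big|\hat H(M_\calT|Y_j^n)-\tH(M_\calT|Y_j^n)\big|\le n\hb(\theta)+n\theta\log|\calY_j| .
\end{equation}
For $L=o(n)$, this is the emulation property. Theorem~\ref{thm:gen} gives the uniform strong converse.

\emph{Stationary channels.} Take a point of $\overline\calC_{0,0}$, achieved by codes of lengths $m_i$. For each large $n$, choose $i(n)\to\infty$ so slowly that $m_{i(n)}=o(n)$, and concatenate $\lfloor n/m_{i(n)}\rfloor$ independent copies of that code. By Fano's inequality and \eqref{eq:tv}, the result has defect $o(n)$. Lemma~\ref{lem:up} shows that the point lies in $\calC_{0,0}$.

For \eqref{eq:finite}, take $\tP$ from Lemma~\ref{lem:cond}, so that $\tH(M|Y^n)=0$ and $\tH(M|Z^n)\ge\log N-2L$. Independent runs of the emulating encoder form a discrete memoryless wiretap channel from $M$ to $(Y^n,Z^n)$. By (F4),
\begin{equation}
nC\ge\hat H(M|Z^n)-\hat H(M|Y^n).
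\end{equation}
Applying \eqref{eq:cont} to both terms gives \eqref{eq:finite}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fs}}\label{pf:fs}
\begin{proof}
Let $P$ and $\tP$ now include the states, with $D(\tP\|P)\le L=o(n)$. Call $(x^n,u^n)$ \emph{admissible} if $\sum_{s'}T_t(s',u_t|s,x_t)>0$ for every $t$. By \eqref{eq:pos}, this condition does not depend on $s$, so it constrains each letter separately. For any encoder, given all of the sender's variables, the state path has the law
\begin{equation}
\Pi(s_0^n|x^n,u^n)\propto\mu(s_0)\prod_{t=1}^nT_t(s_t,u_t|s_{t-1},x_t).
\end{equation}
Given the path as well, $\bY^n$ has the product law with factors $W_t(\mathbf y_t|s_{t-1},x_t,s_t,u_t)$. Let $b_t$ be the law of $S_t$ given $(x^t,u^t)$. The conditional law of $U_t$ is
\begin{equation}
\pi_t(u|x^t,u^{t-1})=\sum_{s,s'}b_{t-1}(s)T_t(s',u|s,x_t).
\end{equation}

\emph{Step 1: Forgetting.} We use a standard argument from filtering theory. The law $\Pi$ is a Markov chain. Put $v_n:=1$ and $v_{t-1}(s):=\sum_{s'}T_t(s',u_t|s,x_t)v_t(s')$. These functions are positive by admissibility. The forward and backward kernels of $\Pi$ are
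\begin{equation}
Q_t(s'|s)=\frac{T_t(s',u_t|s,x_t)v_t(s')}{v_{t-1}(s)},\qquad
Q'_t(s|s')=\frac{b_{t-1}(s)T_t(s',u_t|s,x_t)}{\sum_{\bar s}b_{t-1}(\bar s)T_t(s',u_t|\bar s,x_t)}.
\end{equation}
The first depends only on the letters at times $\ge t$, and the second only on those at times $\le t$. By \eqref{eq:pos}, $Q_t(s'|s)\ge\alpha^2Q_t(s'|\bar s)$ and $Q'_t(s|s')\ge\alpha b_{t-1}(s)$. So any two rows of either kernel are within variational distance $1-\alpha^2$. This has two consequences for admissible $(x^n,u^n)$ and $(x^n,\tilde u^n)$.

First, suppose that $u^{t-1}$ and $\tilde u^{t-1}$ agree in their last $k$ letters. With horizon $t-1$ in place of $n$, their last $k$ forward kernels coincide. The two laws $b_{t-1}$ are therefore within $(1-\alpha^2)^k$ of each other. One more use of \eqref{eq:pos} gives
\begin{equation}\label{eq:forget}
\bbV\big(\pi_t(\cdot|x^t,u^{t-1}),\pi_t(\cdot|x^t,\tilde u^{t-1})\big)\le\gamma_k:=(1-\alpha)(1-\alpha^2)^k .
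\end{equation}
If the two sequences agree entirely, we set $k=\infty$ and $\gamma_\infty=0$.

Second, suppose that $u^n$ and $\tilde u^n$ differ only at time $t$. Couple the pairs $(S_{t-1},S_t)$ arbitrarily, and extend the two paths in both directions using their common kernels. In each direction, the paths can be made to merge with probability at least $\alpha^2$ per step. So they differ in at most $2/\alpha^2$ places on average. Changing one letter at a time preserves admissibility, and hence in general
\begin{equation}\label{eq:lip}
\bbW\big(\Pi(\cdot|x^n,u^n),\Pi(\cdot|x^n,\tilde u^n)\big)\le2\alpha^{-2}\dH(u^n,\tilde u^n).
\end{equation}

\emph{Step 2: Counting the alterations.} Use the emulating encoder of Section~\ref{pf:dm}, now with a maximal coupling of $\pi_t(\cdot|X^t,U^{t-1})$ and $\tilde\pi_t(\cdot|\tV_{t-1},X_t)$. Again $\tV_n\sim\tP_{V_n}$. Since $\tP\ll P$, the pair $(X^n,\tU^n)$ is admissible. Put
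\begin{equation}
d_t:=\bbV\big(\pi_t(\cdot|X^t,\tU^{t-1}),\tilde\pi_t(\cdot|\tV_{t-1},X_t)\big).
\end{equation}
As in \eqref{eq:u}, $\sum_t\bbE d_t\le\sqrt{nL/2}$.

An alteration makes later alterations more likely. We control this effect with a potential function, adapted from the coupling in \cite{BFG}. Let $I_t$ be the indicator of $U_t\ne\tU_t$. Let $k_t$ be the number of agreements up to time $t$ since the last alteration, with $k_t=\infty$ if there has been none. Define
\begin{equation}
\phi_k:=\prod_{i\ge k}(1-\gamma_i)>0,\qquad\Psi_k:=\frac{1-\phi_k}{\phi_0},\qquad\phi_\infty:=1 .
\end{equation}
Condition on the sender's variables just before $U_t$ is observed, and write $k=k_{t-1}$. By \eqref{eq:forget}, $I_t=1$ with probability at most $\gamma_k+d_t$. Since $1+\Psi_0-\Psi_{k+1}=\phi_{k+1}/\phi_0$, the conditional mean of $I_t+\Psi_{k_t}$ is at most
\begin{equation}
\Psi_{k+1}+(\gamma_k+d_t)\frac{\phi_{k+1}}{\phi_0}\le\Psi_k+\frac{d_t}{\phi_0}.
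\end{equation}
Summing over $t$ and using $\Psi_\infty=0$, we obtain
\begin{equation}\label{eq:count}
\bbE\,\dH(U^n,\tU^n)\le\phi_0^{-1}\sqrt{nL/2}.
\end{equation}

\emph{Step 3: States and outputs.} By the chain rule, the conditional divergence between $\tP$ and $P$ of the states given $V_n$ is at most $L$. So is that of the outputs given $V_n$ and the states. By \eqref{eq:lip} and (F1) with $a=\alpha^2$, we may adjoin a virtual path $\tilde S_0^n$ with conditional law $\tP(\cdot|\tV_n)$ such that
\begin{equation}
\bbE\,\dH(S_0^n,\tilde S_0^n)\le2\alpha^{-2}\,\bbE\,\dH(U^n,\tU^n)+\alpha^{-2}\sqrt{(n+1)L/2}.
\end{equation}
Each state enters at most two factors of the output law. By (F1) with $a=1$, we may then adjoin $\tilde\bY^n$ such that $(\tV_n,\tilde S_0^n,\tilde\bY^n)\sim\tP$ and
\begin{equation}
\bbE\,\dH(\bY^n,\tilde\bY^n)\le\bbE\,\dH(U^n,\tU^n)+2\,\bbE\,\dH(S_0^n,\tilde S_0^n)+\sqrt{nL/2}.
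\end{equation}
By \eqref{eq:count}, this is $O(\sqrt{nL})=o(n)$. The argument for \eqref{eq:cont} now gives the emulation property, and Theorem~\ref{thm:gen} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{pf:ex}
\begin{proof}
Send $n$ message bits as $X'_1,\ldots,X'_n$, and put $X''_t:=U_1\oplus\cdots\oplus U_{t-1}$. Decoding is error free. If $S_0=0$, every $Z_t$ is erased, so the leakage is at most $1/2$. Since $Y_t$ is binary, $C_{0,1/2}=\log2$. The choice $X''_t:=0$ instead gives i.i.d.\ erasures of probability $1/2$, so $C_{0,0}\ge\frac12\log2$ by (F4).

For the converse, take codes with a finite limiting rate, $\limsup\eps_n<1$ and $\delta_n\to0$. Let $\calG$ be the event of correct decoding, and let $\tP:=P(\cdot|\calG)$. We have
\begin{equation}
H(M|Z^n)\le\log2+P(\calG)\tH(M|Z^n)+(1-P(\calG))\log N .
\end{equation}
With \eqref{eq:tv}, this gives $\tH(M|Z^n)\ge\log N-o(n)$. The bit $S_0$ is independent of the sender's variables, and those variables determine $\calG$. Hence each $Z_t$ is still erased with probability $1/2$ under $\tP$. Therefore $\tH(M|Z^n)\le\tH(Y^n|Z^n)\le\frac n2\log2$.
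\end{proof}

\subsection{Proof of Theorem~\ref{thm:g}}\label{pf:g}
\begin{proof}
The sender can subtract $\mathsf H_0X^n$ from its feedback and whiten the result with the inverse Cholesky factor of $\mathrm{Cov}(\Xi_0)$. Both operations are causal and causally invertible. We may thus assume that $U^n$ is a standard Gaussian vector. Regressing the remaining noise on $U^n$ gives
\begin{equation}
\bY^n=\mathsf HX^n+\mathsf GU^n+\Xi' .
\end{equation}
Here $\mathsf H$ stacks $\mathsf H_1,\ldots,\mathsf H_J$, and $\|\mathsf G\|_{\mathrm{op}}^2\le\kappa$. The vector $\Xi'$ is Gaussian and independent of all of the sender's variables. Its covariance is a Schur complement in $\mathrm{Cov}(\Xi)$, so its eigenvalues lie in $[\kappa^{-1},\kappa]$.

Let $\tP=P(\cdot|\calG)$ with $P(\calG)\ge e^{-L}$ and $L=o(n)$. Use the emulating encoder of Section~\ref{pf:dm}, replacing maximal couplings by couplings of least mean squared distance, chosen measurably. It obeys the power constraint because $\tP\ll P$. By \eqref{eq:chain} and (F2), $\bbE\|U^n-\tU^n\|^2\le2L$.

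Given the sender's variables, the vector $\mathsf HX^n+\mathsf G\tU^n+\Xi'$ has law $P_{\bY^n|V_n}(\cdot|\tV_n)$. By \eqref{eq:chain} and (F2) again, it can be coupled, at mean squared distance at most $2\kappa L$, to a vector $\tilde\bY^n$ with $(\tV_n,\tilde\bY^n)\sim\tP$. Hence
\begin{equation}\label{eq:w2}
\bbE\|\bY^n-\tilde\bY^n\|^2\le8\kappa L .
\end{equation}

Fix $j$ and $\calT$. Write $Y:=Y_j^n$ for the output of the emulating encoder and $\tilde Y:=\tilde Y_j^n$. Let $\hat p(\cdot|m_\calT)$ and $p(\cdot|m_\calT)$ be the conditional densities of receiver $j$'s output under the emulating encoder and under the original code. Both have the form in (F3), with $\sigma^2=\kappa^{-1}$. In both cases $\bbE\|B\|=O(\sqrt n)$ uniformly in $m_\calT$, by the power constraint and the independence of the noise from the message.

Integrate the bound in (F3) along the segment from $Y$ to $\tilde Y$, and apply the Cauchy--Schwarz inequality with \eqref{eq:w2}. For $q\in\{\hat p,p\}$, this gives
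\begin{equation}
\big|\bbE\log q(Y|M_\calT)-\bbE\log q(\tilde Y|M_\calT)\big|=O(\sqrt{nL})=o(n).
\end{equation}
By the nonnegativity of relative entropy,
\begin{align}
h(\tilde Y|M_\calT)&\le-\bbE\log\hat p(\tilde Y|M_\calT)\le h(Y|M_\calT)+o(n),\\
h(Y|M_\calT)&\le-\bbE\log p(Y|M_\calT)\le-\bbE\log p(\tilde Y|M_\calT)+o(n)\le h(\tilde Y|M_\calT)+L+o(n).
\end{align}
The last step uses $D(\tP\|P)\le L$. Applying these bounds to $\calT$ and to the empty set gives $I(M_\calT;Y)=I(M_\calT;\tilde Y)+o(n)$. This is \eqref{eq:emu}, and Theorem~\ref{thm:gen} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}\label{pf:key}
We first recall the secure evaluation of one bit \cite{Beaver,vanDam} and record its cost in mutual information.

\begin{lemma}\label{lem:bit}
Let the terminals hold finite-valued data $D_1$ and $D_2$, and let $f$ be any $\{0,1\}$-valued function. Using fresh seeds with mutual information $\log2$, they can publicly compute $f(D_1,D_2)$. The transcript is a function of $f(D_1,D_2)$ and of uniform bits that are independent of all previously generated variables.
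\end{lemma}
\begin{proof}
Work over $\mathbb F_2$. Write $f(D_1,D_2)=\langle v,w\rangle$, where $v$ is the table of $f(D_1,\cdot)$ and $w$ is the indicator vector of $D_2$. Let the vectors $a,c$ and the bit $s$ be independent and uniform. Give $(a,s)$ to terminal 1 and $(c,s+\langle a,c\rangle)$ to terminal 2. The mutual information of these seeds is $\log2$.

The terminals publish $v+a$ and $w+c$. Terminal 1 then publishes $\langle a,w+c\rangle+s$, and terminal 2 publishes $\langle v+a,w\rangle+s+\langle a,c\rangle$. The first three messages are jointly uniform for every value of the previous variables. The last two add up to $\langle v,w\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Call $R$ \emph{virtually achievable} if there is a sequence of standard protocols with $\frac1n\log N\to R$ and laws $P$, together with laws $\tP$ and numbers $L=o(n)$, such that
\begin{equation}\label{eq:virt}
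\tP\le e^LP,\qquad\tP(M=\hat M)=1,\qquad\tH(M|F,Z^n)\ge\log N-o(n).
\end{equation}
We show that $C^*$ and each $C^+_{\eps,\delta}$ with $\eps+\delta<1$ equal the supremum of the virtually achievable rates.

\emph{Step 1: From protocols to virtual laws.} The proof of Lemma~\ref{lem:cond} applies to keys, with $(F,Z^n)$ as the eavesdropper's observation. So standard protocols with $1-\eps_n-\delta_n\ge e^{-o(n)}$ yield \eqref{eq:virt}.

Now take assisted protocols for which $\tau_n:=1-\eps_n-\delta_n$ is bounded away from zero. The positive part of the information density of $(\Omega_1,\Omega_2)$ has mean at most $I(\Omega_1;\Omega_2)+1$. So the density exceeds $\ell:=4(I(\Omega_1;\Omega_2)+1)/\tau_n=o(n)$ with probability at most $\tau_n/4$. Remove this event from the event $\calG$ of Lemma~\ref{lem:cond}, and let $\tP$ be the law conditioned on the rest, which has probability at least $\tau_n/4$. The entropy bound of that lemma weakens by only $\log2$. If $P$ is the law of the same protocol run with independent seeds having the same marginals, then $\tP\le(4/\tau_n)e^\ell P$. Thus \eqref{eq:virt} holds again.

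\emph{Step 2: A virtually achievable rate is at most $C^*$.} Write $P=e^{-L}\tP+(1-e^{-L})P'$. After the protocol, terminal 1 publishes a uniformly random function $f$ with $\lceil4e^L\rceil$ values, together with $f(M)$. Terminal 2 publicly accepts if $f(\hat M)=f(M)$. On acceptance, the terminals output $g(M)$ and $g(\hat M)$. Otherwise, terminal 1 outputs a fresh uniform key and terminal 2 outputs anything.

Under $\tP$, acceptance is certain, and the new messages lower the conditional entropy of $M$ by $o(n)$. By Lemma~\ref{lem:hash}, we can choose $g$ with $Ne^{-o(n)}$ values so that the leakage under $\tP$ is $o(1)$.

Let $p$ be the probability of acceptance under $P$. The error probability is at most $1-p+e^{-L}/4$. Leakage is a convex function of the joint law, and it is zero on rejection. It is therefore at most $(p-e^{-L})+e^{-L}o(1)$. Hence $1-\eps_n-\delta_n\ge e^{-L}(3/4-o(1))$.

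\emph{Step 3: A virtually achievable rate is at most $C^+_{0,0}$.} Fix a large $n$ for which \eqref{eq:virt} holds, and put $\theta:=\sqrt{L/n}\le1/2$. Let $U_t:=(Y_{1t},Y_{2t})$ and $V_t:=(\Omega_1,\Omega_2,U^t)$. The inputs at time $t$ are functions of $V_{t-1}$, and $(F,M,\hat M)$ is a function of $V_n$.

We first describe an ideal run. Give the terminals seeds with law $\tP_{\Omega_1\Omega_2}$. Their mutual information is at most
\begin{equation}
D(\tP_{\Omega_1\Omega_2}\|P_{\Omega_1}\times P_{\Omega_2})\le L .
\end{equation}
After use $t$, a referee who sees the data of both terminals draws $\tU_t$ as in Section~\ref{pf:dm}. It announces the advice $A_t$, which is ``keep'' if $\tU_t=U_t$ and is $\tU_t$ otherwise. The terminals continue the protocol with $\tU_t$ in place of $U_t$.

The virtual view has law $\tP_{V_n}$, so the keys agree. The derivation of \eqref{eq:u} and \eqref{eq:y} applies with $Z^n$ in place of $\bY^n$. It gives
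\begin{equation}
\sum_tH(A_t)\le\beta:=n\hb(\theta)+n\theta\log(|\calY_1||\calY_2|)=o(n),
\end{equation}
and a sequence $\tilde Z^n$ with $(\tV_n,\tilde Z^n)\sim\tP$ and $\bbE\,\dH(Z^n,\tilde Z^n)\le n\theta$. In the ideal run, therefore,
\begin{equation}\label{eq:ideal}
H(M|F,A^n,Z^n)\ge\tH(M|F,Z^n)-\beta-H(Z^n|\tilde Z^n)\ge\log N-o(n).
\end{equation}

To remove the referee, keep $n$ fixed and execute $r$ independent runs in lockstep, with $r\to\infty$. For each $t$, the $r$ advice symbols are i.i.d. So they have a fixed-length binary encoding of $rH(A_t)+o(r)$ nats whose failure probability tends to zero. The referee's randomness is a random choice among finitely many deterministic rules, and we give it to terminal 1. Each bit of the encoded advice is then a function of the data of the two terminals. They compute it by Lemma~\ref{lem:bit}, using a separate pair of seeds for each bit. The total mutual information of all seeds is at most $r(L+\beta)+o(r)$.

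With probability tending to one, all $n$ encodings succeed, and the execution coincides with $r$ ideal runs. In those runs, the eavesdropper's view is a function of $r$ independent copies of $(F,A^n,Z^n)$ and of independent uniform bits. Privacy amplification for i.i.d.\ variables \cite{Maurer,AhC,Csiszar} extracts keys at any rate per run below the left-hand side of \eqref{eq:ideal}, with vanishing variational leakage.

Given $\eta>0$, we may thus choose $n$ so that the following holds at all large blocklengths, leaving fewer than $n$ channel uses idle. The key rate is at least $R-\eta$, the seeds have mutual information at most $\eta$ per channel use, and the error probability and leakage tend to zero. Letting $\eta$ tend to zero slowly gives $R\le C^+_{0,0}$. Since $C^+_{0,0}\le C^+_{\eps,\delta}$, the three steps prove the theorem.
\end{proof}

\end{document}
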